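\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{myexample}{Running example}

\newcommand{\alldiff}{\textsc{AllDifferent}}
\newcommand{\oalldiff}{\textsc{OverlappingAllDiff}}
\newcommand{\repair}{\textsc{Repair}}

\title{Propagating Two \alldiff\ Constraints:\\
A Short Proof for Bound Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bessiere, Katsirelos, Narodytska,
Quimper and Walsh that bound consistency on two overlapping \alldiff\
constraints, with $n$ variables and values $1,\dots,d$, can be enforced in
$O(nd^3)$ time. Following a scheduling argument of D\"urr and Hurand, we ask
only which values the shared variables occupy. Hall's theorem turns this
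question into a system of difference inequalities, and one monotone sweep over
the system finds each bound. On interval domains this takes $O(n^2d^2)$ time,
which is within the original bound because we may assume $n\le 2d$. A further
argument gives $O(nd^3)$ when domains have holes. We also show that the
extension of Hall's theorem used in the original proof is false, even for
interval domains. Our proof does not use it.
\end{abstract}

\section{Introduction}

An \alldiff\ constraint forbids any two of its variables to take the same value
(e.g.\ ``no two jobs on this machine run in the same slot''). A single such
constraint can be propagated quickly using matchings \citep{regin} or Hall
intervals \citep{lopez}. Things change when two of them have variables in common
(e.g.\ ``some jobs need both machines at once''). With arbitrary domains, even
satisfiability is then NP-complete \citep{kutz}. The main result of
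\citet[Theorem~8]{bknqw} is that bound consistency on the conjunction can
nevertheless be enforced in $O(nd^3)$ time, for $n$ variables and $d$ values.

Theirs is the only proof of this result that we know. It first extends Hall's
theorem to simultaneous matchings. It then derives five pruning rules from the
sets for which the extended condition is tight or almost tight. Finally, it
implements the rules with the help of an arithmetic decomposition, in two
theorems whose proofs are sketched. As we show below, the extension of Hall's
theorem fails on an instance with four variables.

We prove the result from two observations. First, once we choose the \emph{set}
of values taken by the shared variables, the problem splits into three ordinary
matching problems. On intervals, their Hall conditions are difference
inequalities on the prefix counts of the chosen set. Second, shrinking an
interval only tightens these inequalities, so their least solution only rises.
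We can therefore test all candidates for a bound within the time allowed for a
single test. This gives $O(n^2d^2)$ time on interval domains. A separate
subsection obtains $O(nd^3)$ for domains with holes.

Both tools have been used before. The first observation adapts the treatment of
``tall'' and ``small'' jobs by \citet[Section~3]{durr}. Shared variables play
the part of tall jobs, and our inequalities differ from theirs only in the term
that reserves room for the other jobs. Raising the entries of a vector until it
satisfies a difference system is the label-correcting method for shortest paths.
It was applied to prefix counts, and used incrementally to find supports, by
\citet{vanhoeve} for the \textsc{Sequence} constraint. Finding a bound by
testing smaller domains is also standard; see, for example, the binary search in
\citet{prec}. Our contribution is to bring these tools to overlapping \alldiff\
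constraints, where they replace the whole of the original argument. The only
result that we use without proof is Hall's theorem.

\section{Formal background}

\noindent\textbf{Constraint programming.}
There are $n$ variables. Each variable $X$ has a nonempty domain
$D(X)\subseteq[1,d]$, whose least and greatest elements $lb(X)$ and $ub(X)$ are
its \emph{bounds}. All intervals are intervals of integers.

\begin{definition}
Let $S$ and $T$ be sets of variables that together contain all $n$ variables.
The constraint \oalldiff\ requires the variables of $S$ to take distinct values,
and likewise those of $T$. The variables of $S\cap T$ are \emph{shared}.
\end{definition}

If $n>2d$, then $S$ or $T$ has more than $d$ variables and we fail at once. We
therefore assume $n\le 2d$.

\begin{definition}
A \emph{box} gives each variable $X$ a nonempty interval $I(X)\subseteq[1,d]$.
A \emph{solution} of the box is an assignment that satisfies \oalldiff\ and
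gives each $X$ a value in $I(X)$.
\end{definition}

The constraint is \emph{bound consistent} (BC) if every variable takes each of
its bounds in some solution of the box $I(X)=[lb(X),ub(X)]$. To \emph{enforce}
BC is to compute the largest nonempty subdomains on which the constraint is BC,
or to fail if there are none.

\medskip
\noindent\textbf{Graph theory.}
Joining each variable $X$ to the values in $I(X)$ gives a \emph{convex}
bipartite graph. The solutions of the box are called the \emph{simultaneous
matchings} of this graph. The set of neighbors of a set of vertices $P$ is
denoted by $N(P)$.

\begin{theorem}[\citealp{hall}]\label{t:hall}
A finite bipartite graph with sides $A$ and $V$ has a matching that covers $A$
iff every $P\subseteq A$ has at least $|P|$ neighbors.
\end{theorem}

\begin{myexample}
We borrow an instance from the proof of Theorem~4 of \citet{bknqw}. It has
$S=\{X_1,X_2,X_3\}$, $T=\{X_2,X_3,X_4\}$ and the following domains.
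\[
\begin{array}{cc|cccc}
 & & 1&2&3&4\\ \hline
S\setminus T & X_1 &      & \ast & \ast &      \\ \hline
S\cap T      & X_2 &      & \ast & \ast & \ast \\
             & X_3 & \ast & \ast & \ast &      \\ \hline
T\setminus S & X_4 & \ast & \ast &      &
\end{array}
\]
\end{myexample}

\section{Simultaneous Matching on Intervals}

\subsection{Three applications of Hall's theorem}

We start with the familiar form of Hall's theorem for convex graphs.

\begin{lemma}\label{l:hall}
Fix a box, a set $A$ of variables and a set $V\subseteq[1,d]$. Suppose that
every interval $J\subseteq[1,d]$ satisfies
$|V\cap J|\ge|\{X\in A: I(X)\subseteq J\}|$. Then the variables $X\in A$ can be
given distinct values, each in $V\cap I(X)$.
\end{lemma}

\begin{proof}
For $P\subseteq A$, split $\bigcup_{X\in P}I(X)$ into maximal intervals. Each
$I(X)$ with $X\in P$ lies in one of them. Summing the hypothesis over these
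intervals shows that the union contains at least $|P|$ elements of $V$. Now
apply Theorem~\ref{t:hall}.
\end{proof}

Given a box and $0\le i<j\le d$, let $c_{ij}$, $s_{ij}$ and $t_{ij}$ count the
variables $X$ with $I(X)\subseteq[i+1,j]$ in $S\cap T$, in $S\setminus T$ and in
$T\setminus S$, respectively.

\begin{definition}
A \emph{potential} of a box is a vector $(y_0,\dots,y_d)$ of nonnegative
integers such that
\begin{equation}\label{e:pot}
c_{ij}\;\le\;y_j-y_i\;\le\;j-i-\max(s_{ij},t_{ij})
\qquad\text{for all }0\le i<j\le d.
\end{equation}
\end{definition}

The next proof follows that of \citet[Theorem~2]{durr}.

\begin{theorem}\label{t:pot}
A box has a solution iff it has a potential. In that case it has a potential
whose entries are at most $n$.
\end{theorem}

\begin{proof}
Given a solution, let $y_j\le n$ be the number of shared variables with value at
most $j$. The shared variables occupy $y_j-y_i\ge c_{ij}$ of the $j-i$ values in
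$[i+1,j]$. They leave at least $s_{ij}$ of these values free for $S\setminus T$,
and at least $t_{ij}$ free for $T\setminus S$. This is~\eqref{e:pot}.

Conversely, let $y$ be a potential. By~\eqref{e:pot}, each difference
$y_j-y_{j-1}$ is $0$ or $1$. Let $V$ be the set of $j$ for which it is $1$. Then
$[i+1,j]$ has $y_j-y_i\ge c_{ij}$ values in $V$, and at least
$\max(s_{ij},t_{ij})$ values outside $V$. Apply Lemma~\ref{l:hall} three times:
to $S\cap T$ with $V$, to $S\setminus T$ with $[1,d]\setminus V$, and to
$T\setminus S$ with $[1,d]\setminus V$. Together the three assignments form a
solution.
\end{proof}

\begin{myexample}
The vector $(0,0,0,1,2)$ is a potential. It reserves $V=\{3,4\}$ for the shared
variables, and yields the solution $(X_1,X_2,X_3,X_4)=(2,4,3,1)$.
\end{myexample}

\subsection{The simultaneous Hall condition}

Theorem~\ref{t:pot} takes the place of Theorem~2 of \citet{bknqw}, which asserts
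that a simultaneous matching exists iff every set $P$ of variables satisfies
\begin{equation}\label{e:shc}
|N(P)|+|N(P\setminus T)\cap N(P\setminus S)|\;\ge\;|P|.
\end{equation}
This condition is not sufficient, even on convex graphs. We record a
counterexample, although nothing below depends on it.

\begin{myexample}
Restrict $X_2$ to $[2,2]$. This forces $X_1=3$ and $X_4=1$ and leaves no value
for $X_3$, so there is no solution. Yet \eqref{e:shc} holds. If $P$ contains
both $X_1$ and $X_4$, the left side is $3+1\ge|P|$. Otherwise $P\subseteq S$ or
$P\subseteq T$, and the matchings $(X_1,X_2,X_3)=(3,2,1)$ and
$(X_2,X_3,X_4)=(2,3,1)$ show that $|N(P)|\ge|P|$.
\end{myexample}

\section{The overlapping \alldiff\ constraint}

We now turn Theorem~\ref{t:pot} into a propagator. Each inequality
in~\eqref{e:pot} can be written as $y_k\ge y_l+w$, with distinct indices $k,l$
and an integer $w$. Each entry of $y$ occurs in $2d$ of these inequalities. We
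keep a vector $y$ of integers in $[0,n]$ and a list of \emph{marked} indices,
and use the following procedure.

\begin{quote}
\repair. While some index is marked, choose one and test the $2d$ inequalities
in which it occurs.
\begin{itemize}
\item If they all hold, unmark the index.
\item Otherwise take a violated one, $y_k\ge y_l+w$. Add $1$ to $y_k$ and mark
$k$. If now $y_k>n$, stop and \emph{fail}.
\end{itemize}
When no index is marked, \emph{succeed}.
\end{quote}

Call the state \emph{valid} for a box if
\begin{enumerate}
\item[(a)] $y\le z$ entrywise for every potential $z$ of the box, and
\item[(b)] every violated inequality involves a marked index.
\end{enumerate}
The \emph{initial state}, with $y=0$ and all indices marked, is valid for every
box.

\begin{lemma}\label{l:repair}
Started in a valid state, \repair\ succeeds iff the box has a solution. If it
succeeds, the state is still valid and $y$ is the least potential of the box.
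\end{lemma}

\begin{proof}
Each step unmarks an index or raises a bounded entry, and only a raise creates
a mark, so \repair\ stops. It preserves (a), because when $y_k$ is about to be
raised, every potential $z$ has $z_k\ge z_l+w\ge y_l+w>y_k$. It preserves (b),
because raising $y_k$ affects only inequalities that involve $k$, and an index
is unmarked only when all its inequalities hold. On success, $y$ is a potential
by (b), and the least one by (a). On failure, (a) shows that no potential has
all its entries at most $n$. In both cases Theorem~\ref{t:pot} completes the
proof.
\end{proof}

A \emph{cut} removes one end value from one interval of the box. Changing
$[v,b]$ to $[v+1,b]$ adds $1$ to some counts with $i=v$. Changing $[a,v]$ to
$[a,v-1]$ adds $1$ to some counts with $j=v-1$. No other count changes. Thus a
cut takes $O(d)$ time and relaxes no inequality, and all the inequalities that
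it tightens involve one index $p$. We mark $p$ whenever we make a cut. A valid
state then remains valid.

\begin{theorem}\label{t:main}
On interval domains, BC on \oalldiff\ can be enforced in $O(n^2d^2)$ time, and
hence in $O(nd^3)$ time.
\end{theorem}

\begin{proof}
\textbf{Algorithm.}
Let $B$ be the box formed by the domains, and let $X$ have domain $[a,b]$. A
\emph{sweep} starts from $B$ and the initial state. It runs \repair\ with
$I(X)=[a,v]$ for $v=b,b-1,\dots,a$ in turn, and stops at the first failure.
Between runs it makes one cut and \emph{does not reset} $y$.

By Lemma~\ref{l:repair}, the run for $v$ succeeds iff $X\le v$ in some solution
of $B$. So if the first run fails, $B$ has no solution and we fail. Otherwise
the last successful $v$ is the least value of $X$ in a solution of $B$. A sweep
that cuts from the other end finds the greatest value. We perform these $2n$
sweeps, and then narrow each domain to the two values found for it.

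\textbf{Bound consistency.}
No removed value occurs in a solution of $B$, so every solution of $B$ lies in
the new box. Each new bound is attained by one of these solutions.

\textbf{Complexity.}
A sweep computes the counts in $O(nd^2)$ time. As $y$ never decreases, the whole
sweep makes at most $(n+1)(d+1)$ raises. It places $d+1$ marks at the start, one
per raise, and one for each of its fewer than $d$ cuts. Every step of \repair\
makes a raise or removes a mark, so there are $O(nd)$ steps, each taking $O(d)$
time. A sweep thus takes $O(nd^2)$ time, and all $2n$ of them take $O(n^2d^2)$.
This is $O(nd^3)$ because $n\le2d$.
\end{proof}

In particular, one run of \repair\ decides in $O(nd^2)$ time whether a convex
graph has a simultaneous matching. If it does, the three ordinary matchings in
the proof of Theorem~\ref{t:pot} produce one in polynomial time.

\begin{myexample}
We sweep for the least value of $X_2$. With $I(X_2)=[2,4]$, \repair\ reaches
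$y=(0,0,0,1,2)$. After the cut to $[2,3]$ it continues to $(0,1,1,2,2)$. After
the cut to $[2,2]$, the inequalities include
\[
y_2\ge y_1+1,\qquad y_0\ge y_2-1,\qquad y_3\ge y_0+2,\qquad y_1\ge y_3-1.
\]
These add up to $0\ge1$, so \repair\ fails. The new lower bound of $X_2$ is $3$.
\end{myexample}

\subsection{Domains with holes}

The proof is now complete for domains represented by intervals, the setting
described by \citet{bknqw}. Their definition of BC also makes sense for domains
with holes. A new bound may then fall into a hole and have to move further,
which can invalidate the other bounds. They do not analyze this repetition. We
show that it too fits in $O(nd^3)$ time, if we keep the $2n$ sweeps alive and
let them step backwards.

\begin{lemma}\label{l:step}
Suppose that a cut turns a box $B$ into a box $B'$ that has a solution. Then
their least potentials $y$ and $y'$ satisfy $y_k\le y'_k\le y_k+2$ for all $k$.
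\end{lemma}

\begin{proof}
The first inequality holds because $y'$ is a potential of $B$. For the second,
draw an arc $l\to k$ for each inequality $y_k\ge y_l+w$ of $B'$ that $y'$
satisfies with equality. Every index can be reached from an index where $y'$ is
zero, since otherwise we could lower all the unreachable entries by $1$ and
obtain a smaller potential. Take a simple path from a zero entry to $k$. Its
constants $w$ add up to $y'_k$. At most two of its arcs involve the index $p$ of
the cut, and the cut raised the constant of each by at most $1$. Adding the
corresponding inequalities of $B$ gives $y_k\ge y'_k-2$.
\end{proof}

\begin{theorem}\label{t:holes}
On arbitrary domains in $[1,d]$, BC on \oalldiff\ can be enforced in $O(nd^3)$
time.
\end{theorem}

\begin{proof}
\textbf{Trackers.}
A \emph{tracker} stores a box that has a solution, together with its counts and
its least potential $y$. It has two operations.
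\begin{itemize}
\item \emph{Try a cut.} Make the cut and run \repair. If the interval becomes
empty, \repair\ fails, or some entry rises by $3$, stop, restore the old state
and \emph{refuse} the cut. By Lemmas~\ref{l:repair} and~\ref{l:step}, a cut is
refused iff it leaves no solution.
\item \emph{Widen} an interval by one value. Update the counts, replace each
$y_k$ by $\max(0,y_k-2)$, mark all indices and run \repair. By
Lemma~\ref{l:step}, this run starts in a valid state and ends at or below the
old $y$.
\end{itemize}
A refusal or a widening involves $O(d)$ steps of \repair, and so takes $O(d^2)$
time. An accepted cut with $r$ raises takes $O((r+1)d)$ time.

\textbf{Algorithm.}
A main tracker holds the current box $B$. Initially $I(X)=[lb(X),ub(X)]$, and we
fail if this box has no solution. Each variable $X$ also has a \emph{lower
tracker}. It holds $B$ with $I(X)=[a,b]$ replaced by $[a,m]$, where $m$ is the
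least value of $X$ in a solution of $B$. We set it up as in a sweep, cutting
until a cut is refused. The \emph{upper tracker} of $X$ is symmetric.

While some $I(X)$ has an end that is outside $D(X)$, or differs from the extreme
value held by the corresponding tracker, we cut that end from $B$. If the main
tracker refuses, we fail. Otherwise the new box has a solution, and we update
the lower tracker of each variable $Y$ as follows. A cut at the upper end of
$I(Y)$ does not change the least value of $Y$, so the tracker ignores it. It
tries any other cut, and after each refusal it widens $[a,m]$ to $[a,m+1]$ and
tries again. The cut is accepted exactly when $m$ reaches the least value of $Y$
in a solution of the new box. Upper trackers are updated symmetrically. When no
end is left to cut, we return the domains $D(X)\cap I(X)$.

\textbf{Bound consistency.}
At termination, both ends of each $I(X)$ belong to $D(X)$ and are attained by
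solutions of $B$. So the result is BC. Moreover, any BC subdomains stay inside
$B$ throughout. Indeed, an end of $I(X)$ that belongs to such a subdomain is one
of its bounds. It is therefore in $D(X)$ and attained by a solution of $B$, and
is not cut. Hence the result is the largest possible, and we fail only if there
are no BC subdomains.

\textbf{Complexity.}
There are at most $nd$ cuts of $B$, each found in $O(n)$ time. After a tracker
is set up, its value $m$ moves in only one direction. So each tracker sees
$O(d)$ refusals and widenings, which take $O(d^3)$ time in all. Between
operations, $\sum_k y_k$ lies in $[0,n(d+1)]$. This sum decreases only at a
widening, and then by at most $2(d+1)$. The first run of \repair\ and the
$O(nd)$ accepted cuts therefore make $O(nd+d^2)$ raises in all, and take
$O(nd^2+d^3)=O(d^3)$ time. There are $2n+1$ trackers, so the total is $O(nd^3)$.
\end{proof}

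\section{Conclusions}

Bound consistency on two \alldiff\ constraints needs no new matching theory. On
interval domains, three applications of Hall's theorem reduce the conjunction to
the inequalities~\eqref{e:pot}, and $2n$ monotone sweeps find all the bounds in
$O(n^2d^2)$ time. Letting the sweeps step backwards handles holes in $O(nd^3)$
time. This establishes the main theorem of \citet{bknqw} without the
simultaneous Hall condition. Our propagator differs from their decomposition,
and we have not compared the two experimentally. It would also be interesting to
know whether the sweeps can share enough work to find all the bounds in the
$O(nd^2)$ time needed here for one.

\end{document}
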